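# Sharp Minimax Monte-Carlo integration of Hölder functions by Adaptive Stratified Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Monte-Carlo integration on $[0,1]^d$ of a function whose local Hölder constant varies over the domain. The benchmark is an oracle that knows the exponent $\alpha$ and a bound $g(x)$ on this constant, and that may use *any* randomized algorithm. For every $0<\alpha<1$, we prove that its worst-case mean squared error with $n$ evaluations is asymptotic to $\kappa_{d,\alpha}\|g\|_{d/(d+\alpha)}^2\,n^{-1-2\alpha/d}$. In particular, Bakhvalov's rate has an exact asymptotic constant. A single unbiased stratified algorithm, whose only input is $n$, attains this error for all $\alpha$ and $g$. For Lipschitz functions the same holds under an arbitrarily small relative noise, and it holds up to an absolute factor without noise. The constant $\kappa_{d,\alpha}$ is of order $d^{-\alpha}$.

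## 1 Introduction

This paper asks how accurately one can integrate $f:[0,1]^d\to\mathbb R$ from $n$ evaluations when the size of its variations is known everywhere, and what is lost when it is not known.

Bakhvalov [1] proved in 1959 that the best worst-case mean squared error for $\alpha$-Hölder functions has order $n^{-1-2\alpha/d}$. One random point in each of $n$ equal cubes achieves this order [2], so adaptation can only improve the constant. Carpentier and Munos [3] studied this improvement for differentiable $f$. Their algorithm LMC-UCB asymptotically matches the lower bound
$$\frac1{12}\Big(\int|\nabla f|^{\frac d{d+1}}\Big)^{\frac{2(d+1)}d}n^{-1-2/d}$$
for partitions into cubes with one point per cube. They also conjectured an analogue, with an optimal constant, for Hölder functions admitting a fractional derivative. Their oracle is confined to one family of estimators. It cannot use control variates, dependent points, bias, or the observed values.

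Later work gives constants for other particular families: piecewise polynomial control variates in dimension one [4], and higher-order cubic stratification [5]. Other algorithms learn the strata [6], or attain the optimal *rate* for many classes at once [7]. Constants that are optimal among all algorithms are known for deterministic quadrature of Hölder functions [8, 9, 10], and for randomized quadrature without smoothness [11]; see the survey [12]. For randomized quadrature of Hölder functions, we know of no earlier proof that an asymptotic constant exists, even for $d=1$.

**Contributions:** We remove every restriction on the oracle and prove that it can still be matched. This is a counterpart, for integration, of sharp adaptive estimation in nonparametric statistics [13].

- For $0<\alpha<1$, we determine the asymptotic error of the oracle. Its constant $\kappa_{d,\alpha}$ is given by an infimum over finite convex problems.
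- We construct the algorithm TMC-UCB, which is exactly unbiased and attains this error knowing neither the exponent nor the local Hölder constant. This answers the question of [3] in a worst-case form that needs no fractional derivative.
- For differentiable functions, TMC-UCB replaces $1/12$ by $\kappa_{d,1}\le\min(1/12,C/d)$. No algorithm improves on this by more than an absolute factor. Under an arbitrarily small relative noise, none improves on it at all.

Section 2 fixes the notation. Section 3 defines the constant and states the lower bound. Section 4 describes the algorithm, and Section 5 states the main results. The proofs are in the Supplementary Material.

## 2 Setting

Write $I(f)=\int_{[0,1]^d}f$, let $|\cdot|$ be the Euclidean norm, and let $[f]_\alpha=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\alpha$. For $0<\alpha\le1$ and a continuous $g\ge0$ that is not identically zero, define
$$\mathcal F(\alpha,g)=\Big\{f:\ |f(x)-f(y)|\le|x-y|^\alpha\max_{[x,y]}g\ \text{ for all }x,y\Big\},$$
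where $[x,y]$ is the segment from $x$ to $y$. Thus $\mathcal F(\alpha,1)$ is the usual Hölder class, and $\mathcal F(1,g)$ consists of the Lipschitz functions with $|\nabla f|\le g$ almost everywhere.

An algorithm $\mathcal A$ evaluates $f$ at no more than $n$ points and returns $\hat\mu_n$. The points and the output are arbitrary measurable functions of a random seed and of the values already seen. Its risk and the *oracle risk* are
$$L_n(\mathcal A,\alpha,g)=\sup_{f\in\mathcal F(\alpha,g)}\mathbb E(\hat\mu_n-I(f))^2,\qquad L_n^*(\alpha,g)=\inf_{\mathcal A}L_n(\mathcal A,\alpha,g).$$
Our lower bounds remain valid if only the expected number of evaluations is at most $n$.

For $\alpha=1$ we also consider *noise of level $\sigma$*. Each evaluation then returns $f(x)+\sigma n^{-1/d}W$, with an independent $W$ uniform on $[-1,1]$. We write $L_n^{*,\sigma}(1,g)$ for the resulting oracle risk.

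Throughout,
$$p=1+\frac{2\alpha}d,\qquad q=\frac d{d+\alpha}=\frac2{p+1},\qquad\theta=\frac p{p+1}=1-\frac q2,$$
$$\Gamma=\int_{[0,1]^d} g^q,\qquad\Sigma(g)=\Gamma^{p+1}=\|g\|_q^2 .$$

## 3 The optimal asymptotic mean squared error

### 3.1 Definition of the constant

Let $Z$ be a finite set of vectors of the same length, and let $T:Z\to\mathbb R$. A *tree* $t$ is a randomized procedure that adaptively reads coordinates of $z$ and returns a bounded number $t(z)$. Let $c_z(t)$ be its expected number of reads. For a price $\lambda>0$ per read, set
$$U(Z,T,\lambda)=\inf\Big\{\max_{z\in Z}\big[\mathbb V(t(z))+\lambda c_z(t)\big]:\ \mathbb E\,t(z)=T(z)\text{ for all }z\in Z\Big\}.$$

For an integer $\ell\ge d$, partition the domain into $\ell^d$ equal cubes, called *pixels*. Let $\mathcal X_\ell$ be the set of functions that are constant on each pixel and take values in $\Xi_\ell=\ell^{-1}\mathbb Z\cap[-\ell,\ell]$. We regard them as vectors with one coordinate per pixel.

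Put $\eta_\ell=2(\sqrt d/\ell)^\alpha$. Let $Z_\ell$ consist of those $z\in\mathcal X_\ell$ that lie within uniform distance $\eta_\ell$ of some $f$ with $[f]_\alpha\le1$. They satisfy
$$|z(x)-z(y)|\le|x-y|^\alpha+2\eta_\ell.\tag{1}$$
Define
$$\omega=\inf_{\ell\ge d,\ \lambda>0}\frac{U(Z_\ell,I,\lambda)+3\lambda+\eta_\ell^2}{\lambda^\theta},\qquad\kappa_{d,\alpha}=p^p\Big(\frac{\omega}{p+1}\Big)^{p+1}.\tag{2}$$
An elementary maximization gives
$$\sup_{s>0}\,(\omega\Gamma s^\theta-s)=\kappa_{d,\alpha}\Sigma(g).\tag{3}$$

### 3.2 Asymptotic lower bound, and comparison with cubic stratification

**Lemma 1.** *If $\alpha<1$, then $\liminf_n n^pL_n^*(\alpha,g)\ge\kappa_{d,\alpha}\Sigma(g)$. If $\alpha=1$, the same bound holds for $L_n^{*,\sigma}(1,g)$, for every $\sigma>0$.*

The proof is in Appendix C.

**Lemma 2.** *There are absolute constants $c,C>0$ such that, for all $d$, all $0<\alpha\le1$ and all $g$,*
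$$c\,d^{-\alpha}\le\kappa_{d,\alpha}\le C\,d^{-\alpha},\qquad\liminf_n n^pL_n^*(\alpha,g)\ge c\,d^{-\alpha}\Sigma(g).$$
*Moreover $\kappa_{d,1}\le1/12$ and $\limsup_{d\to\infty}d^\alpha\kappa_{d,\alpha}\le(e/2\pi)^\alpha$.*

The proof is in Appendix E. Uniform stratified sampling has error $\frac1{12}n^{-1-2/d}$ on $f(x)=x_1$. It therefore misses the oracle risk on the Lipschitz class by a factor at least of order $d$.

### 3.3 An intuition for the lower bound: sums of finite problems

Definition (2) involves only unbiased procedures that see rounded values on a grid. The oracle obeys neither restriction, and we must show that it gains nothing from this freedom.

An integral is a sum over many small regions. Biases add up before they are squared, so they have to be very small in each region. The next lemma, proved in Appendix A, makes this exact.

**Lemma 3.** *Fix $Z$, $T$, $\lambda$ and $\varepsilon>0$, and let $N$ be large enough. Suppose that a randomized procedure adaptively reads coordinates of $(z_1,\dots,z_N)\in Z^N$ and estimates $\sum_iT(z_i)$. If, on every input, its mean squared error is at most $R$ and its expected number of reads is at most $Q$, then*
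$$R+\lambda Q\ge N\big(U(Z,T,\lambda)-\varepsilon\big).$$

The second restriction is more delicate. One value of an interpolant of $z$ depends on several coordinates, so a direct reduction loses a constant factor in the budget. We avoid this loss by averaging noisy interpolants over many separated scales.

**Lemma 4.** *Let $0<\delta\le 1$ and $\xi>0$. For all large $\ell$, one can associate with each $z\in Z_\ell$ a random function $u_z$ with $[u_z]_\alpha\le1+\delta$ and $\|u_z-z\|_\infty\le\xi$, such that the following holds.*

*(a) If $\alpha<1$, any adaptive sequence of $Q$ evaluations of $u_z$ can be simulated, with exactly the right joint law, by reading on average at most $(1+\delta)\mathbb EQ$ coordinates of $z$.*

*(b) If $\alpha=1$, then $u_z$ is deterministic, and each of its values can be computed from at most $C_d\delta^{-d}$ coordinates.*

The proof is in Appendix B.

## 4 The Algorithm TMC-UCB

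### 4.1 Algorithm TMC-UCB

The algorithm Tree Monte-Carlo Upper Confidence Bound keeps the two layers of strata introduced in [3]. It learns both the number of sub-strata and the estimator to use inside them.

A *rule* is a pair $a=(\ell,t)$. Here $t$ is a finite mixture, with rational weights, of deterministic trees with rational outputs, and $\mathbb E\,t(z)=I(z)$ for **all** $z\in\mathcal X_\ell$. There are countably many rules, and we fix an enumeration of them. The size of a rule is $|a|=\max(\ell^d+2,\ \ell+\max|t|)$.

To apply a rule to $f$, define $z$ on the pixel with center $x_j$ by rounding $f(x_j)-f(0)$ to the nearest element of $\Xi_\ell$. A coordinate is computed only when it is first read. The output is
$$a(f)=f(X)+t(z)-z(X),$$
where $X$ is an independent uniform point. Let $c_f(a)$ be the expected number of evaluations.

**Lemma 5.** *A rule uses between $1$ and $|a|$ evaluations, is unbiased for every integrable $f$, and satisfies $|a(f)-I(f)|\le|a|+\sup f-\inf f$. For every $\alpha$ and $\varepsilon>0$ there are a rule $a$ and a price $\lambda$ such that*
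$$\mathbb V(a(f))+\lambda c_f(a)\le(\omega+\varepsilon)\lambda^\theta\qquad\text{whenever }[f]_\alpha\le1.\tag{4}$$

Put $B=\log n$ and divide the domain into $K=\lfloor B^{1/d}\rfloor^d$ equal cubic strata. An *option* for a stratum consists of:

- one of the first $\lfloor B\rfloor$ rules $a$, with $|a|\le B$;
- a number $S$ of the form $\lceil(1+1/B)^j\rceil^d$, $j\in\mathbb N$, with $n/B\le KS\le nB$;
- an amplitude $\rho\in[n^{-2},n]$ that is an integer power of $1+1/B$.

The option divides the stratum into $S$ cubes of side $h=(KS)^{-1/d}$. On the cube $x_0+h[0,1]^d$ it applies $a$ to $f(x_0+h\,\cdot)/\rho$ and multiplies the result by $\rho h^d$. Different cubes use independent randomness.

Let $V$ and $Q$ be the total variance and the total expected cost of the option, and define its *margin* as $D=n^{-1/6}S(\rho h^d)^2$. A *plan* assigns an option to each stratum.

> **Input:** the budget $n$.
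>
> **Initialize:** For each stratum and each option, draw $\lceil\sqrt n\rceil$ sub-strata uniformly with replacement, and make two independent runs on each. Let $\hat V$ be $S$ times the average of half the squared difference of the two results. Let $\hat Q$ be $S$ times the average cost of the first run.
>
> **Main algorithm:** Choose a plan minimizing $\sum(\hat V+D)$ subject to $\sum\hat Q\le n-n^{0.9}$. Run it with fresh randomness, one sub-stratum after another. If fewer than $B+1$ evaluations remain before a sub-stratum is started, estimate the integral over the whole untreated region from one uniform point, and stop.
>
> **Output:** the sum of the estimates made in the main algorithm.

*Figure 1: Pseudo-code of TMC-UCB. If $n\le2$, if the initialization could cost more than $n/2$, or if no plan is feasible, the output is the value of $f$ at one uniform point.*

### 4.2 High probability bound on the estimated variances and costs

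**Lemma 6.** *Fix $\alpha$ and $g$. For all large $n$ and every $f\in\mathcal F(\alpha,g)$, with probability at least $1-\exp(-n^{1/20})$, all strata and options satisfy*
$$|\hat V-V|\le D+n^{-p-1/6}/K,\qquad|\hat Q-Q|\le n^{0.85}/K.$$

Lemmas 5 and 6 are proved in Appendix D.

### 4.3 Remarks

**Why the rules are unbiased for every function:** The difference between two runs then measures the whole error of a rule, even of one designed for the wrong smoothness. This allows rules to be compared without knowing $\alpha$ or $g$.

**Why the costs are estimated:** A tree may read more coordinates on some inputs than on others. The cost of a plan therefore depends on $f$.

## 5 Main results

### 5.1 Asymptotic optimality of algorithm TMC-UCB

**Theorem 1.** *TMC-UCB uses at most $n$ evaluations and is unbiased for every integrable $f$. For every $0<\alpha\le1$ and every $g$,*
$$\limsup_{n\to\infty}n^pL_n(\text{TMC-UCB},\alpha,g)\le\kappa_{d,\alpha}\Sigma(g).$$
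*For $\alpha=1$ this also holds under noise of any level $\sigma_n\to0$.*

The proof is in Appendix D. Together with Lemma 1, it gives our main result.

**Theorem 2.** *For every $d\ge1$, every $0<\alpha<1$ and every $g$, as $n\to\infty$,*
$$L_n(\text{TMC-UCB},\alpha,g)\ \sim\ L_n^*(\alpha,g)\ \sim\ \kappa_{d,\alpha}\Big(\int_{[0,1]^d}g(x)^{\frac d{d+\alpha}}dx\Big)^{\frac{2(d+\alpha)}d}\,n^{-1-\frac{2\alpha}d}.$$

### 5.2 The case of differentiable functions

**Theorem 3.** *Let $\alpha=1$. Then*
$$\lim_{\sigma\downarrow0}\liminf_nn^pL_n^{*,\sigma}(1,g)=\lim_{\sigma\downarrow0}\limsup_nn^pL_n^{*,\sigma}(1,g)=\kappa_{d,1}\Sigma(g).$$
*Without noise, $\limsup_nL_n(\text{TMC-UCB},1,g)/L_n^*(1,g)$ is bounded by a constant independent of $d$ and $g$.*

The first assertion follows from Lemma 1 and Theorem 1, since the latter allows every sequence $\sigma_n\to0$. The second follows from Lemma 2 and Theorem 1.

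### 5.3 Discussion

**The price of adaptation:** For $\alpha<1$, not knowing $\alpha$, not knowing $g$, and requiring exact unbiasedness together cost a factor $1+o(1)$.

**Comparison with LMC-UCB:** A $C^1$ function belongs to $\mathcal F(1,|\nabla f|)$. Theorem 1 thus gives the asymptotic bound of [3] with $\kappa_{d,1}$ in place of $1/12$. The bound is uniform over all functions whose gradient has the same envelope, and no bound on the gradient has to be supplied.

**What is not proved:** For $\alpha=1$ without noise, we do not know whether the oracle constant is exactly $\kappa_{d,1}$. Two very close evaluations then reveal a directional derivative, and the proof of Lemma 4(a) fails. We also have no closed form for $\kappa_{d,\alpha}$ and no rate of convergence in Theorem 2. TMC-UCB enumerates rules and is not intended for practical budgets.

## Conclusion

For Hölder exponents below one, the best possible randomized integration error has an exact asymptotic constant, and one adaptive stratified algorithm attains it on all the classes considered. Table 1 summarizes the guarantees.

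| Algorithm | Functions | Asymptotic constant | Optimal among |
|---|---|---|---|
| LMC-UCB [3] | fixed $f\in C^1$ | $\frac1{12}\Sigma(\lvert\nabla f\rvert)$ | cubic strata, one point each |
| TMC-UCB | $\mathcal F(\alpha,g)$, $\alpha<1$ | $\kappa_{d,\alpha}\Sigma(g)$ | all algorithms |
| TMC-UCB | $\mathcal F(1,g)$ | at most $\kappa_{d,1}\Sigma(g)$ | all algorithms, in the sense of Theorem 3 |

*Table 1: Constants in front of $n^{-1-2\alpha/d}$.*

It remains to settle the noiseless Lipschitz constant and to treat higher smoothness.

# Supplementary Material

In Appendices A–D, $C$ denotes constants that depend only on $d$ and $\alpha$.

## A Proof of Lemma 3

The proof averages an information inequality, as in [14]. Convex duality is used for additive functionals in [15], and Step 2 is a standard direct sum argument (compare [16]). Write $U=U(Z,T,\lambda)$. We may assume $U>\varepsilon$.

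**Step 1: Duality.** Let $\mathcal C$ be the set of $(x,y)\in\mathbb R^Z\times\mathbb R^Z$ for which some tree satisfies, for all $z$,
$$x_z\ge\mathbb E(t(z)-T(z))^2+\lambda c_z(t),\qquad y_z=\mathbb E\,t(z)-T(z).$$
Mixing trees shows that $\mathcal C$ is convex. It does not contain $((U-\varepsilon/4)\mathbf 1,0)$. Hence there is $(\pi,\nu)\neq0$ with
$$\pi\cdot x-2\nu\cdot y\ge(U-\varepsilon/4)\sum_z\pi_z\quad\text{on }\mathcal C.$$
Since $x$ can be increased freely, $\pi\ge0$. Every $y$ occurs in $\mathcal C$, so $\pi=0$ would force $\nu=0$; thus $\pi\ne0$. Increase every $\pi_z$ slightly and normalize. As $x\ge0$, we obtain a probability $\pi$ of full support with $\pi\cdot x-2\nu\cdot y\ge U-\varepsilon/3$ on $\mathcal C$.

Define the Bayes value
$$\mathcal B(\pi,\Phi)=\inf_t\mathbb E_{z\sim\pi}\big[(t(z)-\Phi(z))^2+\lambda c_z(t)\big],$$
where $t$ need not be unbiased. This is a minimum over finitely many deterministic reading strategies, each returning a posterior mean. It is therefore continuous at priors of full support, and unchanged when a constant is added to $\Phi$.

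Completing the square gives $\mathcal B(\pi,T+\psi)-\mathbb E_\pi\psi^2\ge U-\varepsilon/3$ for $\psi(z)=\nu_z/\pi_z$. Centering $\psi$ preserves this inequality, so assume $\mathbb E_\pi\psi=0$. Put $\pi_s=(1+s\psi)\pi$, whose score is $\psi_s=\psi/(1+s\psi)$. By continuity there is $s_0>0$ such that
$$\mathcal B(\pi_s,T+\psi_s)-\mathbb E_{\pi_s}\psi_s^2\ge U-\varepsilon/2\qquad(0\le s\le s_0).\tag{5}$$

**Step 2: Product priors.** Draw the $z_i$ independently from $\pi_s$. Let $\hat T$ be the output of the procedure, and put $\Phi=T+\psi_s$. Given the seed, the inputs leading to a given transcript form a product set. The $z_i$ are thus independent under the posterior, and the posterior variance of $\sum_i\Phi(z_i)$ is the sum of the individual posterior variances.

Once the seed and all $z_j$ with $j\ne i$ are fixed, the reads of $z_i$ form a deterministic reading strategy. Applying the definition of $\mathcal B$ to each $i$ and summing,
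$$\mathbb E_s\Big(\hat T-\sum_i\Phi(z_i)\Big)^2+\lambda Q\ge N\,\mathcal B(\pi_s,\Phi).\tag{6}$$

**Step 3: Averaging the bias.** Let $\Delta=\hat T-\sum_iT(z_i)$, $\Psi=\sum_i\psi_s(z_i)$ and $b(s)=\mathbb E_s\Delta$. Then
$$b'(s)=\mathbb E_s[\Delta\Psi],\qquad\mathbb E_s\Psi^2=N\,\mathbb E_{\pi_s}\psi_s^2,\qquad|b(s)|\le\sqrt R.$$
Expanding $(\Delta-\Psi)^2$ in (6) and using (5) gives $R+\lambda Q\ge N(U-\varepsilon/2)+2b'(s)$. Averaging over $[0,s_0]$,
$$R+\lambda Q\ge N(U-\varepsilon/2)-4\sqrt R/s_0.$$
If $R\ge NU$ there is nothing to prove. Otherwise the last term is $O(\sqrt N)$. ∎

## B Proof of Lemma 4

Fix $z\in Z_\ell$, and $f$ with $[f]_\alpha\le1$ and $\|z-f\|_\infty\le\eta_\ell$. Steps 1–4 treat $\alpha<1$.

**Step 0: Masking.** Let $E$ be determined by a family of variables, with $|E|\le\bar E\le H$. Let $W$ be uniform on $[-H,H]$ and independent of this family. The event $\{|E+W|\le H-\bar E\}$ has probability $1-\bar E/H$ and is independent of the family. On this event, $E+W$ is uniform on $[\bar E-H,H-\bar E]$, again independently of the family.

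We can therefore sample $E+W$ by first tossing a coin for this event. On *success*, we draw the sum without knowing $E$. On *failure*, we obtain $E$ and draw $W$ from its conditional law. We call this *masking $E$ by $W$*.

**Step 1: One layer.** Let $A\ge C_0:=4\sqrt d+2$, let $J\ge2$ be an integer, and put $\gamma=1/J$. A layer has two meshes $h$ and $b$, both reciprocals of integers, with
$$4h\le b,\qquad Ah^\alpha\le\gamma b^\alpha,\qquad\eta_\ell\le h^\alpha.$$
Its *fine nodes* $v$ and *coarse nodes* $w$ are the points of $h\mathbb Z^d$ and of $b\mathbb Z^d$ in the domain. Take independent variables $r_v$ uniform on $[h,2h]$, and $W_v,W'_w$ uniform on $[-1,1]$. With $\operatorname{cl}(s)=\min(1,\max(0,s))$, put
$$\phi_v(x)=\operatorname{cl}\Big(1+\frac{r_v-|x-v|_\infty}{\gamma h}\Big),\qquad\psi_w(x)=\operatorname{cl}\Big(2-\frac{|x-w|_\infty}b\Big),\qquad y_v=z(v)+Ah^\alpha W_v.$$
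The layer is $G=Y+P$, where
$$Y=\frac{\sum_v\phi_vy_v}{\sum_v\phi_v},\qquad P=b^\alpha\sum_wW'_w\psi_w.$$

At each point the denominator is at least $1$ and at most $C$ terms are nonzero. By (1), $|z(v)-z(x)|\le C_0h^\alpha$ when $|v-x|_\infty\le4h$. Hence $\|Y-z\|_\infty\le2Ah^\alpha$, and $Y$ is Lipschitz with constant $CAh^{\alpha-1}/\gamma$.

Using the Lipschitz bound at distances below $\gamma h$, and the closeness to $f$ at larger distances, gives $[Y]_\alpha\le CA\gamma^{-\alpha}$. Similarly $[P]_\alpha\le C$. Thus
$$\|G-f\|_\infty\le Cb^\alpha,\qquad[G]_\alpha\le CAJ^\alpha.\tag{7}$$

**Step 2: Averaging the layers.** The inequality
$$|G(x)-G(x')|\le(1+\delta/2)|x-x'|^\alpha$$
holds at small distances, because $G$ is Lipschitz and $\alpha<1$. By (7) it also holds when $|x-x'|^\alpha\ge4Cb^\alpha/\delta$. Choose a compact *critical interval* in $(0,\infty)$ that contains all the remaining distances and also $[\gamma^2h,6b]$. It can be chosen independently of $z$, of $\ell$ and of the random variables, with right endpoint tending to $0$ as $b\to0$.

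We can therefore choose successively $J$ independent layers with disjoint critical intervals, all with $b$ so small that $\|G-z\|_\infty\le\xi$. Let $u_z$ be their average. A distance is critical for at most one layer, so
$$[u_z]_\alpha\le1+\delta/2+CAJ^{\alpha-1}.\tag{8}$$

**Step 3: Simulating a layer.** In this step and the next, distances are taken in $|\cdot|_\infty$. For each query $x_i$ we read $z(x_i)$ once, for all the layers together. Let $\Delta_i$ be the distance from $x_i$ to the earlier queries, with $\Delta_1=\infty$.

Fix a layer, and call $x_i$ *isolated* if $\Delta_i>6b$. We reveal the variables $r_v,y_v,W'_w$ only when needed. We also keep a list of *pending* isolated points $x$. For each of them we know only the sum
$$S_x=Y(x)+b^\alpha W'_{w_x},$$
where $w_x$ is a coarse node nearest to $x$. The query $x_i$ is handled as follows.

1. If it is within $\gamma h$ of a pending point $x$, return $S_x+b^\alpha\sum_{w\ne w_x}W'_w\psi_w(x_i)$.

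2. If $x=x_i$ is isolated, reveal the $r_v$ within $4h$ of $x$, and the $W'_w$ within $3b$ other than $W'_{w_x}$. If all these radii satisfy $\big||x-v|_\infty-r_v\big|>2\gamma h$, mask $Y(x)-z(x)$ by $b^\alpha W'_{w_x}$. On success, store $S_x$, declare $x$ pending, and answer as in case 1.

3. In every other situation, *open* $x_i$, and also the pending point within $3b$ of it if there is one. To open $x$ is to reveal the remaining $r_v$ and $y_v$ within $4h$ of it. Each $y_v$ is drawn by masking $z(v)-z(x)$ by $Ah^\alpha W_v$, so $z(v)$ is read only with probability $C_0/A$. Opening a pending point determines $W'_{w_x}$ and removes the point from the list. A masking that failed in case 2 is now completed. Finally, reveal the remaining $W'_w$ with $\psi_w(x_i)>0$ and return $G(x_i)$.

The answer in case 1 is correct. Indeed, within $\gamma h$ of a pending $x$, every $\phi_v$ is constant, $\psi_{w_x}=1$, and the other coarse variables involved have been revealed.

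In case 2, isolation ensures that none of the variables has been involved before. In case 3, $\psi_{w_x}(x_i)>0$ implies $|x-x_i|_\infty<3b$, so every variable that is needed is available. There is at most one such pending point, because isolated points are more than $6b$ apart.

Step 0 now gives the following by induction. Conditionally on the record of the simulation, the unrevealed variables, apart from the $W'_{w_x}$ of pending points, are independent and have their original laws. Each excepted variable equals $b^{-\alpha}(S_x-Y(x))$. The simulation is therefore exact.

**Step 4: Counting the reads.** Join $x_i$ to a nearest earlier query whenever $\Delta_i\le\gamma^2h$. Call the connected components at the end of the run *clusters*. A cluster is *quiet* if its first point was declared pending and it has at most $1/\gamma$ points.

All points of a quiet cluster lie within $\gamma h$ of its first point. They reach case 3 only after that point has been opened, and they open no other pending point. The first point can thus be opened only by a query from a non-quiet cluster. Consequently, every revealed $y_v$ lies within $4h$ of a non-quiet cluster, or within $5h$ of an isolated point at distance at most $3b$ from such a cluster.

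Walking around its tree shows that a cluster of $k$ points is covered by at most $1+2k\gamma^2$ balls of radius $h$. Each ball accounts for at most $C$ revealed variables $y_v$.

Let $Q'$ be the number of queries with $\gamma^2h<\Delta_i\le6b$. A non-quiet cluster is of one of three kinds:

- It starts with one of these $Q'$ queries.
- It has more than $1/\gamma$ points. There are at most $\gamma Q$ such clusters.
- It starts with an isolated point that was not declared pending. Given the past, the test on the radii fails with probability at most $C\gamma$, and the masking fails with probability $2Ah^\alpha/b^\alpha\le2\gamma$.

The expected number of revealed $y_v$ is thus at most $C(\mathbb EQ'+\gamma\mathbb EQ)$. Each of them causes a read with conditional probability $C_0/A$.

The counts $Q'$ of the $J$ layers sum to at most $Q$, and $J\gamma=1$. So the expected number of extra reads is at most $C\,\mathbb EQ/A$. Choose $A$ so that $C/A\le\delta$. Then choose $J$ so that (8) is at most $1+\delta$, then the meshes, and finally $\ell$. This proves (a).

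**Step 5: The case $\alpha=1$.** Put $u_z(x)=\min_j\{z(x_j)+(1+\delta)|x-x_j|\}$, where the $x_j$ are the pixel centers. This function is $(1+\delta)$-Lipschitz. The nearest center gives $u_z(x)\le z(x)+\eta_\ell/2$, while the $j$-th term is at least $f(x)-\eta_\ell+\delta|x-x_j|$. Hence $\|u_z-z\|_\infty\le2\eta_\ell$, and only centers within $3\eta_\ell/\delta$ of $x$ matter. There are at most $C_d\delta^{-d}$ of them. ∎

## C Proof of Lemma 1

**Step 0: Parameters.** Fix $s>0$ and a small $\delta>0$. Choose finitely many disjoint closed cubes $\Omega_j$ in the domain with $g_j:=\min_{\Omega_j}g>0$, and smaller concentric cubes $\Omega_j'$, such that
$$\Gamma':=\sum_j\operatorname{vol}(\Omega_j')\,g_j^q\ge\Gamma-\delta.$$
Choose a finite set $\mathcal N\subset[0,1]^d$ within distance $r$ of every point of the domain, where $4r^\alpha=\delta^{1+\alpha}$. By Lemma 4, one value of $u_z$ can be drawn with at most $C_\delta$ reads on average, where $C_\delta\ge1$ does not depend on $\xi$ or $\ell$.

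Take $\lambda\le1$ so small that
$$\lambda(|\mathcal N|+C_\delta+4)\le\delta\lambda^\theta,\qquad k:=\lceil\lambda^{-1/(d(p+1))}\rceil\ge1/\delta.$$
Take any $0<\xi\le\min(\delta\lambda^{\theta/2},\,\delta^{1+\alpha}/12,\,k^{-\alpha})$. Finally, take $\ell$ so large that Lemma 4 applies and $\eta_\ell\le\xi$. All these parameters stay fixed as $n\to\infty$.

**Step 1: A hard finite problem of known shape.** Put
$$\chi(x)=\min\big(1,\operatorname{dist}(x,\partial[0,1]^d)/\delta\big),\qquad T(z)=\mathbb E\,I(\chi u_z).$$
Then
$$I(z)=T(z)+\mathbb E\,I(\chi(z-u_z))+I((1-\chi)z).$$
With $X$ uniform, $\chi(X)(z-u_z)(X)$ estimates the second term without bias. Its variance is at most $\xi^2$ and its cost is at most $C_\delta+1$.

For the third term, divide the domain into $k^d$ equal cubes. At most $C\delta k^d$ of them carry mass of $1-\chi$. In each of these, read $z$ at a point with density proportional to $1-\chi$, and multiply by that mass. By (1), the variance plus $\lambda$ times the cost is at most
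$$C\delta(k^{-dp}+\lambda k^d)\le C\delta\lambda^\theta.$$

Partition $Z_\ell$ according to the values of $z$ on $\mathcal N$. One can estimate $I(z)$ by reading these values, running a tree for $T$ on the corresponding class, and adding the two estimators above with independent randomness. By (2), some class $Z_0$ therefore satisfies
$$U(Z_0,T,\lambda)\ge(\omega-C\delta)\lambda^\theta.\tag{9}$$

By (1), $Z_0$ has uniform diameter at most $2r^\alpha+4\eta_\ell$. Choose $f_0$ with $[f_0]_\alpha\le1$ within $\eta_\ell$ of one of its elements. Then
$$\|u_z-f_0\|_\infty\le\xi+2r^\alpha+5\eta_\ell\le\delta^{1+\alpha}\qquad(z\in Z_0).\tag{10}$$

**Step 2: Gluing independent copies.** Let $\Pi:\mathbb R^d\to[0,1]^d$ replace each coordinate by its distance to $2\mathbb Z$. This map is $1$-Lipschitz, and it is an isometry on each cell of the integer grid. On each cell let $F$ be either $f_0\circ\Pi$ or
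$$\big(f_0+\chi(u_z-f_0)\big)\circ\Pi,$$
where $z\in Z_0$ may depend on the cell. Call the cells of the second kind *active*.

We claim that $[F]_\alpha\le1+2\delta$. Within a cell this follows from (10) and $[\chi]_\alpha\le\delta^{-\alpha}$. If $x,y$ lie in different cells, both $\chi(\Pi x)$ and $\chi(\Pi y)$ are at most $(|x-y|/\delta)^\alpha$. By (10), each of the two corrections to $f_0\circ\Pi$ is then at most $\delta|x-y|^\alpha$, which proves the claim.

Define $\tau$ and $h_j$ by
$$\lambda\tau^2=s\,n^{-p-1},\qquad g_jh_j^{d+\alpha}=\tau.$$
Fix Lipschitz functions $0\le\zeta_j\le1$ that equal $1$ on $\Omega_j'$ and vanish outside $\Omega_j$. Put
$$f(x)=\frac1{1+3\delta}\sum_j\zeta_j(x)\,g_jh_j^\alpha F_j(x/h_j).\tag{11}$$
Here $F_j$ is as above, and a cell is active exactly when its dilate by $h_j$ lies in $\Omega_j'$. The number of active cells is $N=(1+o(1))\Gamma'\tau^{-q}$. Give them inputs $z_1,\dots,z_N\in Z_0$ and independent functions $u_{z_i}$.

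The $F_j$ are bounded uniformly in $n$. The $j$-th term of (11) therefore has Hölder seminorm at most $g_j(1+2\delta+o(1))/(1+3\delta)\le g_j$. Moreover $\|f\|_\infty\to0$, and the $\Omega_j$ are a fixed distance apart. So for large $n$, every realization of $f$ lies in $\mathcal F(\alpha,g)$, whatever the inputs. Also,
$$I(f)=\text{a known constant}+\frac\tau{1+3\delta}\sum_{i=1}^NI(\chi u_{z_i}).$$
The last sum has mean $\sum_iT(z_i)$ and variance at most $N\xi^2$.

**Step 3: The reduction for $\alpha<1$.** Take an algorithm with risk $L_n$ and run it on $f$, simulating the evaluations in each active cell by Lemma 4(a). Rescaling its output gives an estimator of $\sum_iT(z_i)$. It makes at most $(1+\delta)n$ reads on average, and its mean squared error is at most
$$(1+\delta)(1+3\delta)^2L_n/\tau^2+(1+1/\delta)N\xi^2.$$
Lemma 3, (9) and $\xi^2\le\delta^2\lambda^\theta$ give, for large $n$,
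$$(1+3\delta)^3L_n\ge\tau^2N(\omega-C\delta)\lambda^\theta-(1+\delta)\lambda\tau^2n.$$
Since $\tau^{2-q}\lambda^\theta=(\lambda\tau^2)^\theta=s^\theta n^{-p}$, we obtain
$$(1+3\delta)^3\liminf_nn^pL_n^*(\alpha,g)\ge(\omega-C\delta)\Gamma's^\theta-(1+\delta)s.$$
Let $\delta\to0$, then take the supremum over $s$ using (3).

**Step 4: The reduction for $\alpha=1$.** Now $h_j=c_jn^{-1/d}$, with $c_j$ independent of $\xi$ and $\ell$. For a query in an active cell, read the coordinate of $z$ at the folded point. This determines $f(x)$ up to a term bounded by $g_jh_j\xi$.

Mask this term by the evaluation noise, as in Appendix B, Step 0. Failure has probability at most $\xi\max_jg_jc_j/\sigma$, and it costs at most $C_\delta$ reads by Lemma 4(b). If $\xi$ is chosen small enough, the simulation makes at most $(1+\delta)n$ reads on average, and Step 3 applies. ∎

## D Proofs of Lemmas 5 and 6 and of Theorem 1

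**Proof of Lemma 5.** The bounds on the cost and on the error follow from the definition of a rule. Unbiasedness follows from $\mathbb E\,t(z)=\mathbb E\,z(X)$.

If $[f]_\alpha\le1$, the rounded vector is within $(\sqrt d/2\ell)^\alpha+1/(2\ell)\le\frac34\eta_\ell$ of $f-f(0)$. Thus $z\in Z_\ell$, and
$$\mathbb V(a(f))+\lambda c_f(a)\le\mathbb V(t(z))+\lambda c_z(t)+3\lambda+\eta_\ell^2.$$
By (2), it remains to approximate any tree that is unbiased on $Z_\ell$ by the tree of a rule.

The means, second moments and costs of a tree on $Z_\ell$ form a finite-dimensional vector. It is an average of the corresponding vectors of deterministic trees, so it is realized by a finite mixture. Extend these deterministic trees arbitrarily to $\mathcal X_\ell$.

Fix a small rational $\varepsilon'>0$. Round the weights and outputs to rationals so finely that, on $Z_\ell$, the objective changes by at most $\varepsilon'$ and the bias $\beta(z)$ satisfies $|\beta(z)|\le\varepsilon'$. Now remove the bias by a rare correction, as in [17]: independently with probability $\varepsilon'$, read all of $z$ and subtract $\beta(z)/\varepsilon'$.

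The resulting tree is rational and unbiased on all of $\mathcal X_\ell$. On $Z_\ell$, the correction adds at most $\varepsilon'$ to the variance and $\varepsilon'\ell^d$ to the cost. ∎

**Proof of Lemma 6.** Put $M=\sqrt d\max g$. By Lemma 5, a run on one sub-stratum costs at most $B$ and has error at most
$$h^d(B\rho+Mh^\alpha).\tag{12}$$
The estimates $\hat V$ and $\hat Q$ are unbiased averages of $\lceil\sqrt n\rceil$ independent terms. By Hoeffding's inequality, each deviates by more than $n^{-1/5}$ times the range of a term with probability at most $2\exp(-2n^{1/10})$. There are $O(B^6)$ pairs of a stratum and an option.

Outside the union of these events, $|\hat Q-Q|\le n^{-1/5}SB\le n^{0.8}B^2/K$ and
$$|\hat V-V|\le4n^{-1/5}\big(B^2S(\rho h^d)^2+M^2Sh^{2d+2\alpha}\big).$$
Since $Sh^{2d+2\alpha}=(KS)^{-p}/K\le(B/n)^p/K$, both claims follow for large $n$. ∎

**Proof of Theorem 1.**

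**Step 0: Budget and bias.** A sub-stratum is started only when at least $B+1$ evaluations remain, so the budget is respected. Given the past, each estimate in the main algorithm is unbiased for the region it treats. The regions partition the domain and their number is bounded, so the output is unbiased.

For the risk we may assume $g>0$, by replacing $g$ with $g+\varepsilon'$ and letting $\varepsilon'\to0$. Fix $\varepsilon>0$, and $a,\lambda$ satisfying (4). The rule $a$ is available for large $n$. All error terms below are uniform over $f\in\mathcal F(\alpha,g)$.

**Step 1: A plan that almost exhausts the budget.** Let $g_k$ be the maximum of $g$ on stratum $k$. Let $\tau$ range over the powers of $1+1/B$ with
$$n/(4|a|)\le\Gamma\tau^{-q}\le4n.$$
For each $\tau$ and $k$ there is an option with rule $a$ such that
$$h=(1+o(1))(\tau/g_k)^{1/(d+\alpha)},\qquad g_kh^\alpha\le\rho\le(1+1/B)g_kh^\alpha.$$
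With these options, $\rho h^d=(1+o(1))\tau$ in all strata, and every rescaled integrand has Hölder seminorm at most $1$. Since $K^{-1}\sum_kg_k^q\to\Gamma$, the total number of sub-strata is $N=(1+o(1))\Gamma\tau^{-q}$.

The expected cost is below $n/2$ for the largest $\tau$ and above $n$ for the smallest. Pass from each value of $\tau$ to the next by changing one stratum at a time. Each change alters the cost by $O(n/K)=o(n)$, and the intermediate plans satisfy the same asymptotic relations. One of these plans therefore has
$$n-o(n)\le\sum Q\le n-2n^{0.9}.$$

**Step 2: The variance of this plan.** Summing (4) over its sub-strata gives
$$\sum V\le(1+o(1))\tau^2\Big(N(\omega+\varepsilon)\lambda^\theta-\lambda\sum Q\Big).$$
The number $s=\lambda\tau^2n^{p+1}$ is bounded. Hence
$$n^p\sum V\le(\omega+\varepsilon)\Gamma s^\theta-s+o(1)\le p^p\Big(\frac{\omega+\varepsilon}{p+1}\Big)^{p+1}\Sigma(g)+o(1).\tag{13}$$
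The margins of this plan sum to $O(n^{-1/6}N\tau^2)=o(n^{-p})$.

**Step 3: The selected plan.** On the event of Lemma 6, the plan of Step 1 is feasible. The variance of the selected plan is at most its own $\sum(\hat V+D)$ plus $n^{-p-1/6}$. By minimality, it is at most $\sum(V+2D)+2n^{-p-1/6}$, with this sum computed for the plan of Step 1. So it also satisfies the last bound in (13).

Its expected cost is at most $n-n^{0.9}+n^{0.85}$. Its actual cost is a sum of at most $nB$ independent variables in $[0,B]$, and exceeds its mean by $n^{0.85}$ with probability at most $\exp(-2n^{0.7}/B^3)$. The initialization costs $O(\sqrt nB^7)$. Outside these exceptional events, the plan is therefore run to its end.

By (12), the error is always $O(nB)$, so the exceptional events contribute $o(n^{-p})$ to the risk. Letting $\varepsilon\to0$ proves the bound.

**Step 4: Noise.** Let $\alpha=1$ and $\sigma_n\to0$. In each run of a rule, regard the noises at $0$ and at the pixel centers as drawn in advance. Given them, $z$ is fixed and the rule is still unbiased.

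In the plans of Step 1, $\rho$ has order $n^{-1/d}$, so the rescaled noise tends to $0$. The slack $\eta_\ell/4$ in the proof of Lemma 5 keeps $z$ in $Z_\ell$, and (4) holds up to $o(1)$. In (12), $M$ is replaced by $M+B$, which does not affect Lemma 6. The rest is unchanged. ∎

## E Proof of Lemma 2

Let $v_d\le(2\pi e/d)^{d/2}$ be the volume of the unit ball.

**Step 1: Lower bounds.** We use Bakhvalov's random bumps [1], placed on the cells of a dense lattice. By the Minkowski–Hlawka theorem [18], there is a lattice packing of balls in $\mathbb R^d$ with density at least $2^{-d}$. At covolume $1$, its Voronoi cell $\mathcal V$ contains the centered ball of radius $\frac12v_d^{-1/d}\ge\sqrt d/9$.

By convexity, the set $\frac d{d+1}\mathcal V$ is at distance at least $1/(18\sqrt d)$ from the complement of $\mathcal V$, and its volume is at least $1/e$. The bump $\frac12\operatorname{dist}(\cdot,\mathcal V^c)^\alpha$ thus has integral at least $d^{-\alpha/2}/100$. Any sum of its lattice translates with coefficients in $\{0,\pm1\}$ has Hölder seminorm at most $1$.

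Use such sums as the $F_j$ in (11), with independent uniform signs on the cells whose dilates lie in $\Omega_j'$. Choose $\tau$ by $\Gamma'\tau^{-q}=2n$. Every algorithm leaves on average at least $(1-o(1))n$ signs unobserved, and these remain independent and uniform. Its risk is therefore at least
$$(1-o(1))\,n\,\frac{\tau^2d^{-\alpha}}{10^4(1+3\delta)^2},\qquad\tau^2=\Big(\frac{\Gamma'}{2n}\Big)^{p+1}.$$
As $p+1\le4$, letting $\delta\to0$ proves the lower bound on $L_n^*$. Theorem 1 then gives $\kappa_{d,\alpha}\ge c\,d^{-\alpha}$.

**Step 2: Approximation by cosines.** Let $P$ be the orthogonal projection of $L^2([0,1]^d)$ onto the span of the functions $\prod_i\cos(\pi k_ix_i)$ with $k\in\mathbb N_0^d$ and $\pi|k|\le\mu$. For $[f]_\alpha\le1$, put
$$\tilde f(x)=\min_y\{f(y)+\alpha\mu^{1-\alpha}|x-y|\}.$$
Then $0\le f-\tilde f\le(1-\alpha)\mu^{-\alpha}$ and $|\nabla\tilde f|\le\alpha\mu^{1-\alpha}$. Parseval's identity gives $\|\tilde f-P\tilde f\|_2\le\alpha\mu^{-\alpha}$. Hence $\|f-Pf\|_2\le\mu^{-\alpha}$.

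**Step 3: Upper bounds.** By Lemma 1 with $g=1$, the asymptotic constant of any algorithm bounds $\kappa_{d,\alpha}$ from above. For $\alpha=1$ the algorithm must be run under noise, but in both constructions below the effect of the noise vanishes as $\sigma\to0$.

The first is a two-stage version of the control variates in [19]. Put $\varepsilon=1/(4d)$ and $\mu=2\pi(\varepsilon^4n/v_d)^{1/d}$, so that $P$ has rank $(1+o(1))\varepsilon^4n$. With at most $\varepsilon n$ evaluations on a grid, build a step function $f_1$ with
$$\|f-f_1\|_\infty^2\le(1+o(1))(d/4)^\alpha(\varepsilon n)^{-2\alpha/d}.$$
With $\lfloor\varepsilon n\rfloor$ uniform points, estimate the orthonormal coefficients of $P(f-f_1)$ by sample means. Adding $Pf_1$ gives a function $f_2$ with
$$\mathbb E\|f-f_2\|_2^2\le\mu^{-2\alpha}+(1+o(1))\varepsilon^3\|f-f_1\|_\infty^2.$$
Integrate $f_2$ exactly, and integrate $f-f_2$ by crude Monte-Carlo with the remaining budget. This yields
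$$\kappa_{d,\alpha}\le\frac1{1-2\varepsilon}\Big[\Big(\frac e{2\pi d}\Big)^\alpha\varepsilon^{-8\alpha/d}+\Big(\frac d4\Big)^\alpha\varepsilon^{3-2\alpha/d}\Big].$$
The number $\varepsilon^{-1/d}$ is at most $4$ and tends to $1$ as $d\to\infty$. The second term in the bracket is at most $d^{-\alpha-1}$. The bound $Cd^{-\alpha}$ and the bound on the upper limit follow.

Finally, let $\alpha=1$. Take a uniformly shifted cubic grid of mesh $h=(1+o(1))n^{-1/d}$, with at most $n$ cells meeting the domain, and use stratified sampling with one point per cell. The cells cut by the boundary contribute $o(n^{-p})$. Let $X,X'$ be independent and uniform on $[0,1]^d$. Averaging over the shift and applying Jensen's inequality along segments, the other cells contribute at most
$$\frac{h^{d+2}}2\int_{[0,1]^d}\mathbb E\langle\nabla f(x),X-X'\rangle^2dx\le\frac{h^{d+2}}{12}.$$
Thus $\kappa_{d,1}\le1/12$. ∎
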